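# A Logarithmic Invariance Principle for Efficient Markets and Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vovk and Watkins call a computable investment strategy efficient for a sequence of prices if its loss stays within a constant of the predictive complexity of that sequence. We show that efficiency forces Brownian behavior, with no stochastic assumptions. In Cover's game (with positive price relatives) and in the long-short game, consider a computable deviation from an efficient strategy that is permitted in both directions. Its cumulative relative excess return differs by $O(\ln(2+V))$ from a Martin-Löf random Brownian path read at time $V$, the realized variance. For the long-short game with one stock we prove a converse and show that the logarithm cannot be improved. The main step is an extension of the Komlós–Major–Tusnády theorem from independent summands to martingales run on their variance clock. It holds in every dimension, provided the conditional covariances are scalar and the increments satisfy a conditional exponential moment bound. In particular it holds for every real martingale with bounded increments, for which the Skorokhod embedding gives an error of about $V^{1/4}$.

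## 1 INTRODUCTION

Since Martin-Löf defined random sequences, many laws of probability have been restated as assertions about individual objects. Vovk and Watkins [21] proposed to treat securities markets in the same way. They defined the predictive complexity of a sequence of prices, in Cover's game and in their long-short game, as the loss of a universal investor. They called a computable strategy *efficient* for the sequence if the universal investor outperforms it by at most a constant factor. They remarked that this assumption yields forms of the strong law of large numbers and of the upper half of the law of the iterated logarithm. We ask which other laws it yields.

Many individual laws have since been derived from the impossibility of getting rich: see Shafer and Vovk [17] and, for a sharp law of the iterated logarithm, Sasai et al. [16]. For continuous prices and continuous trading there is also a general answer. Vovk [19] showed that such prices behave like Brownian motion when time is measured by quadratic variation.

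In discrete time the corresponding question is difficult even for martingales. The classical tool is Strassen's invariance principle [18], which rests on the Skorokhod embedding. For bounded increments with accumulated variance $V$ its error is $V^{1/4}$ up to logarithmic factors, and Kiefer [11] showed that the embedding cannot do better. For independent identically distributed summands with an exponential moment, Komlós, Major and Tusnády [13] obtained the optimal error $O(\ln V)$. Their theorem was extended to non-identical distributions by Sakhanenko [15] and to vectors by Zaitsev [22]. Chatterjee [6] found another proof for the simple random walk. The extensions to dependent summands known to us need additional structure, such as a stationary function of independent inputs (Berkes et al. [3]) or a geometrically ergodic Markov chain (Merlevède and Rio [14]). An efficient market need not have any such structure.

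In Section 2 we prove that no such structure is needed (Theorem 1). Every real martingale with bounded increments can be coupled with a Brownian motion, run on the martingale's variance clock, with error $O(\ln V)$. The theorem also covers vector increments with scalar conditional covariances, and unbounded increments under a conditional exponential moment bound. We know of no earlier improvement of the exponent $1/4$ for general bounded martingales.

In Section 3 we remove the probability (Theorem 2). On every individual sequence for which a strategy is efficient, the gains from a computable two-sided deviation follow one Martin-Löf random Brownian path with logarithmic error. In Section 4 we prove a converse for the long-short game with one stock (Theorem 3). It follows that a property insensitive to logarithmic errors holds for all efficient price paths of infinite realized variance if and only if it holds for all random Brownian paths.

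Several ingredients are borrowed. We replace increments by Gaussian ones, one at a time, and use the Gaussian future for smoothing. This is Lindeberg's method in the form used by Bolthausen [5] for the distribution of a single sum. We turn a process into a Brownian motion by subtracting a drift, as in Föllmer [9]. The new point is to do this *in inverted time*. One replacement then moves the entire future path, at lag $u$, by only about $1/u$, and these displacements add up to a logarithm.

The passage to individual sequences uses a compactness argument familiar from the study of image randomness [4], and the conversion of tests into supermartingales as in [20, 8]. Random Brownian paths were introduced by Asarin and Pokrovskii [1]. Kjos-Hanssen and Szabados [12] studied the rate at which Brownian paths can be approximated by incompressible coin-tossing walks.

## 2 GENERAL COUPLING

We write $|\cdot|$ for the Euclidean norm in $\mathbb R^d$ and $I$ for the identity matrix. All Brownian motions are standard and start at 0.

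Let $(X_t,\tau_t)$, $t=1,2,\ldots$, be adapted to a filtration $(\mathcal F_t)$, where $X_t\in\mathbb R^d$ is an *increment* and $\tau_t\in[0,1]$ is its *duration*. We assume that, for a constant $\kappa$,

$$
\begin{aligned}
\mathbb E(X_t\mid\mathcal F_{t-1})&=0,\\
\mathbb E(X_tX_t^{\top}\mid\mathcal F_{t-1})&=\mathbb E(\tau_t\mid\mathcal F_{t-1})\,I,\\
\mathbb E(|X_t|^2e^{|X_t|}\mid\mathcal F_{t-1})&\le\kappa\,\mathbb E(\tau_t\mid\mathcal F_{t-1}).
\end{aligned}\tag{1}
$$

Put $S_T:=X_1+\dots+X_T$ and $V_T:=\tau_1+\dots+\tau_T$.

For real martingale differences with $|X_t|\le1$, conditions (1) hold with $\kappa=e$ for either of two clocks: the conditional variance $\tau_t=\mathbb E(X_t^2\mid\mathcal F_{t-1})$, or the realized variance $\tau_t=X_t^2$. After rescaling, they also hold for independent identically distributed centered vectors with identity covariance and an exponential moment.

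**Theorem 1** *For every $d$ and $\kappa$ there is a constant $C$ with the following property. Any sequence satisfying (1) can be realized on one probability space with a $d$-dimensional Brownian motion $B$ so that, for all $k\ge0$,*

$$
\mathbb P\bigl\{\exists T:\ |S_T-B(V_T)|>C\bigl(k+\ln(2+V_T)\bigr)\bigr\}\le e^{-k}.\tag{2}
$$

The construction repeats a single operation, which absorbs one step into the Brownian motion that follows it. Let $(\xi,\theta)$ be a random element of $\mathbb R^d\times[0,2]$ with

$$
\mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top=(\mathbb E\theta)I,\qquad \mathbb Ee^{|\xi|}\le\kappa'.\tag{3}
$$

Let $B'$ be an independent Brownian motion, and put

$$
Y(u):=\xi+B'(u-\theta),\qquad u\ge4.
$$

Let $p_u$ be the density of $Y(u)$ and $\varphi_u$ the density of $N(0,uI)$.

**Lemma 1** *The process*

$$
B''(u):=Y(u)-u\int_u^\infty\Bigl(\nabla\ln\frac{p_r}{\varphi_r}\Bigr)(Y(r))\,\frac{dr}{r},\qquad u\ge4,\tag{4}
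$$

*is distributed as a Brownian motion restricted to $[4,\infty)$. If $u\ge4$ and $|Y(r)|\le r/4$ for all $r\ge u$, then*

$$
|Y(u)-B''(u)|\le Cu\int_u^\infty\frac{r+|Y(r)|^2}{r^4}\,dr,\tag{5}
$$

*where $C$ depends only on $d$ and $\kappa'$.*

(For a proof, see Subsection 6.1.) Typically $|Y(r)|^2$ is of order $r$, so the right-hand side of (5) is of order $1/u$.

**Algorithm 1** *The input is an adapted sequence $(\xi_j,\theta_j)$, $j=1,\dots,n$, each term of which satisfies (3) conditionally on the past. Let $B_n$ be a Brownian motion independent of the input.*

FOR $j=n,n-1,\dots,1$
  apply (4) to $Y(u):=\xi_j+B_j(u-\theta_j)$, computing $p_r$ from the conditional law of $(\xi_j,\theta_j)$ given the past
  extend the result to $[0,4]$ by a fresh Brownian bridge, and call it $B_{j-1}$
END FOR.

*The output is $B:=B_0$.*

In Subsection 6.2 we prove Theorem 1 by applying this algorithm to short blocks of the given sequence. The value $B(v)$ depends on increments that occur after time $v$. The construction is therefore not an embedding, and Kiefer's lower bound does not apply to it.

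## 3 EFFICIENT STRATEGIES

Both games of [21] have the following protocol.

FOR $t=1,2,\ldots$
  Learner chooses a portfolio $\gamma_t\in\Gamma$
  Market chooses $\omega_t\in\Omega$
  Learner's capital is multiplied by $\rho(\omega_t,\gamma_t)$
END FOR.

- In *Cover's game*, $\Gamma$ is the standard simplex in $\mathbb R^N$ and $\rho(\omega,\gamma)=\gamma\cdot\omega$. We take $\Omega=(0,\infty)^N$.
- In the *long-short game*, $\Gamma=\{\gamma:\|\gamma\|_1\le a\}$, $\Omega=[-A,A]^N$ and $\rho(\omega,\gamma)=1+\gamma\cdot\omega$. The prudence coefficient $a$ and the bound $A\le1$ are positive rationals with $aA<1$.

In both games $\rho$ is positive, and affine in $\gamma$. A *strategy* $\pi$ maps finite sequences $x\in\Omega^*$ to portfolios. Its loss $\mathrm{Loss}_\pi(x)$ is minus the logarithm of the capital it reaches from 1.

A *capital process* is a function $M:\Omega^*\to[0,\infty)$ such that $M(\square)\le1$, where $\square$ is the empty sequence, and

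$$
\forall x\ \exists\gamma\in\Gamma\ \forall\omega\in\Omega:\quad M(x\omega)\le M(x)\,\rho(\omega,\gamma).
$$

Computability is understood as in computable analysis. An *effectively open* set is the union of a computable sequence of basic open sets. A function $M$ is *lower semicomputable* if the sets $\{x\in\Omega^T:M(x)>r\}$ are effectively open, uniformly in $T$ and rational $r$.

The *predictive complexity* $\mathcal K$ is minus the logarithm of a lower semicomputable capital process that is largest up to a constant factor ([21], Section 5). A computable strategy $\pi$ is *efficient* for $\omega_1\omega_2\ldots$ if, for some $k$,

$$
\mathrm{Loss}_\pi(\omega_1\dots\omega_T)\le\mathcal K(\omega_1\dots\omega_T)+k\quad\text{for all }T.\tag{6}
$$

Equivalently, no lower semicomputable capital process exceeds the capital of $\pi$ by an unbounded factor on this sequence.

A *path* is a continuous function $f:[0,\infty)\to\mathbb R$ with $f(0)=0$. With locally uniform convergence, paths form a computable metric space on which the Wiener measure $\mathbb W$ is computable. A *test* is a uniformly effectively open sequence of sets $U_1,U_2,\dots$ with $\mathbb W(U_k)\le e^{-k}$. There is a universal test, whose intersection contains that of every other test [10], and we fix one. The *deficiency* of $f$ is the least $k$ with $f\notin U_k$. A path of finite deficiency is a (Martin-Löf) *random Brownian path*.

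The next lemma restates the real bounded case of Theorem 1 for individual sequences. It is proved in Subsection 6.3.

**Lemma 2** *There are an absolute constant $C$ and a lower semicomputable function $M:[-1,1]^*\to[0,\infty)$ with $M(\square)\le1$ and*

$$
\forall x\ \exists\gamma\in[-1,1]\ \forall y\in[-1,1]:\quad M(xy)\le M(x)(1+\gamma y)\tag{7}
$$

*that have the following property. Let $k\ge1$ be an integer, and suppose that $M<e^{k/2}/5$ on all prefixes of a finite or infinite sequence $x_1x_2\ldots$. Then there is a path $f$ of deficiency at most $k$ such that, for all $T$,*

$$
\Bigl|\sum_{t\le T}x_t-f\Bigl(\sum_{t\le T}x_t^2\Bigr)\Bigr|\le C\Bigl(k+\ln\Bigl(2+\sum_{t\le T}x_t^2\Bigr)\Bigr).\tag{8}
$$

A *two-sided deviation* from $\pi$ is a pair of strategies $\pi^+,\pi^-$ with $\pi=(\pi^++\pi^-)/2$. If $\pi_t$ and $\pi_t^\pm$ are the portfolios chosen at trial $t$, its *relative excess return* is

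$$
X_t:=\frac{\rho(\omega_t,\pi_t^+)}{\rho(\omega_t,\pi_t)}-1.\tag{9}
$$

For example, in the long-short game $\pi$ may hold cash, $\pi^+$ may be any strategy, and $\pi^-=-\pi^+$. Then $X_t$ is the return of $\pi^+$. In Cover's game $\pi$ may be the market portfolio, and $\pi^+$ any strategy that at most doubles the weight of each stock.

**Theorem 2** *There is an absolute constant $C$ with the following property. In either game, for every computable two-sided deviation from a computable strategy $\pi$ there is a constant $c$ such that, whenever a finite or infinite sequence $\omega_1\omega_2\ldots$ satisfies (6) with an integer $k\ge0$, some random Brownian path $f$ of deficiency at most $2k+c$ satisfies*

$$
|S_T-f(V_T)|\le C\bigl(k+c+\ln(2+V_T)\bigr)\quad\text{for all }T.
$$

*Here $S_T=\sum_{t\le T}X_t$ and $V_T=\sum_{t\le T}X_t^2$, with $X_t$ given by (9).*

(For a proof, see Subsection 6.4.) Nothing is assumed about how the prices arise, and the clock $V_T$ is computed from the observed prices.

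## 4 LONG-SHORT GAME

Consider the long-short game with one stock, $A=1$ and rational $a\in(0,1)$. We call a sequence of returns $x\in[-1,1]^\infty$ *efficient* if holding cash is efficient for it.

This notion does not depend on the prudence coefficient. If $a<a'$, every capital process for $a$ is one for $a'$. If $M$ is a capital process for $a'$, then $M^{a/a'}$ is one for $a$, since $(1+y)^\alpha\le1+\alpha y$ for $0<\alpha\le1$.

Put $S_T=\sum_{t\le T}x_t$ and $V_T=\sum_{t\le T}x_t^2$. When $V_T\to\infty$, the *price path* of $x$ is defined by

$$
F_x(v):=S_T\quad\text{for }V_T\le v<V_{T+1}.
$$

We say that two functions on $[0,\infty)$ are *close* if their difference is locally bounded and is $O(\ln v)$ as $v\to\infty$.

**Theorem 3** *In the long-short game with one stock:*

1. *the price path of every efficient sequence with $V_T\to\infty$ is close to a random Brownian path;*
2. *every random Brownian path is close to the price path of an efficient sequence in $\{-1,1\}^\infty$;*
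3. *for every $x\in\{-1,1\}^\infty$ and every random Brownian path $f$,*

$$
\limsup_{v\to\infty}\frac{|F_x(v)-f(v)|}{\ln v}\ge\frac16.
$$

This theorem is proved in Subsection 6.5. Part 3 is an effective form of a classical observation, going back to Bártfai [2]. Parts 1 and 2 immediately imply

**Corollary 1** *Suppose that a property of functions on $[0,\infty)$ is preserved under passing to a close function. It holds for the price paths of all efficient sequences with $V_T\to\infty$ if and only if it holds for all random Brownian paths.*

We give two examples, proved in Subsection 6.6.

**Corollary 2** *Let $x$ be efficient with $V_T\to\infty$. Then*

$$
\limsup_{T\to\infty}\frac{S_T}{\sqrt{2V_T\ln\ln V_T}}=1\tag{10}
$$

*and, for every rational $p>1$,*

$$
\lim_{H\to\infty}\frac{\sup\{|F_x(u)-F_x(v)|:\ u,v\le H,\ |u-v|\le(\ln H)^p\}}{(\ln H)^{(p+1)/2}}=\sqrt2.\tag{11}
$$

Equation (10) contains both halves of the law of the iterated logarithm; for game-theoretic versions see [16]. Equation (11) is a Csörgő–Révész law [7]. It says that an efficient market must have sharp moves over short stretches of its clock, and it gives their asymptotic size. No invariance principle with a polynomial error could yield it. For $0<p\le1$ it fails for every $x\in\{-1,1\}^\infty$.

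## 5 DISCUSSION

Theorem 2 treats one deviation at a time. Without a condition on covariances, several stocks need not jointly resemble a Brownian motion. For instance, a planar martingale whose unit steps are perpendicular to its position satisfies $|S_T|^2=T$. It would be interesting to describe the joint behavior of many stocks in an efficient market.

The deviation also has to be permitted in both directions. An investor who cannot sell short is unable to profit from a steadily falling price, so efficiency does not exclude one.

Corollary 1 identifies the consequences of efficiency above the logarithmic scale, but closeness to a random path does not imply efficiency. A perturbation of bounded size can make individual returns predictable.

We have not estimated the constants. The best coefficient of the logarithm in Theorem 3 remains open, as does the effect of the commissions and bid-ask spreads discussed in [21].

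## 6 PROOFS

In Subsections 6.1 and 6.2, $C$ and $c$ denote positive constants that depend only on $d$ and the moment bound. They may change from line to line.

### 6.1 PROOF OF LEMMA 1

Invert time by putting $Z(t):=tY(1/t)$ for $0<t\le1/4$ and $Z(0):=0$. Define

$$
h(t,z):=\frac{p_{1/t}(z/t)}{\varphi_{1/t}(z/t)}.
$$

Since $p_u(y)=\mathbb E\,\varphi_{u-\theta}(y-\xi)$, direct substitution gives $h=\mathbb Eg$, where

$$
g(t,z)=(1-\theta t)^{-d/2}\exp\frac{2\,\xi\cdot z-\theta|z|^2-t|\xi|^2}{2(1-\theta t)}.
$$

The function $h$ is positive and smooth for $0<t\le1/4$.

On the set $\{0\le t\le1/4,\ |z|\le1/4\}$ we have $1-\theta t\ge1/2$. There $g$ and its derivatives of order at most 3 are bounded by $C(1+|\xi|)^6e^{|\xi|/2}$. By (3), $h$ extends to $t=0$ on this set, with derivatives of order at most 3 bounded by $C$. Jensen's inequality gives $h\ge\exp\mathbb E\ln g\ge c$ on the same set. At the origin,

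$$
h=1,\qquad\nabla_zh=\mathbb E\xi=0,\qquad\nabla_z^2h=\mathbb E(\xi\xi^\top-\theta I)=0.
$$

By Taylor's formula, $b:=\nabla_z\ln h$ therefore satisfies

$$
|b(t,z)|\le C(t+|z|^2),\qquad 0\le t\le1/4,\quad|z|\le1/4.\tag{12}
$$

Now compare the law of $Y$ with the law of a Brownian motion on $[4,\infty)$. Under the second law, $Z$ is a Brownian motion on $[0,1/4]$, by time inversion. Under both laws, the increments of $Y$ after a time $u\ge4$ are Brownian and independent of $Y(u)$. Hence the density of the first law with respect to the second, on

$$
\sigma(Y(r):r\ge1/t)=\sigma(Z(t'):t'\le t),
$$

is $h(t,Z(t))$.

Under the second law this is a positive continuous martingale starting at 1. By Itô's formula its differential is $h\,b\cdot dZ$. Girsanov's theorem shows that, under the first law,

$$
\beta(t):=Z(t)-\int_0^tb(t',Z(t'))\,dt'
$$

is a Brownian motion on $[0,1/4]$. The integral converges by (12), since $Z(t)\to0$ as $t\to0$.

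Inverting time again, $u\beta(1/u)$ is a Brownian motion on $[4,\infty)$. The substitution $t'=1/r$ identifies it with (4). Under the same substitution, (12) gives (5).

### 6.2 PROOF OF THEOREM 1

We may assume that $\kappa\ge ed$. By the tower property we may also assume that $(\mathcal F_t)$ is generated by the sequence itself. We first fix $n$ and prove (2) for $T\le n$, with a constant independent of $n$.

**Blocks.** Replace the terms after the $n$th by independent ones, with $X_t$ uniform on the unit sphere and $\tau_t=1/d$. Conditions (1) still hold.

Cut the sequence into consecutive blocks. A block ends as soon as its total duration reaches 1 or the norm of its total increment reaches 1. The ends of the blocks are bounded stopping times. Let $\xi_j$ and $\theta_j$ be the total increment and duration of block $j$, and let $\mathcal G_j$ be the $\sigma$-algebra at its end. Then $\theta_j\le2$ and $\theta_j+|\xi_j|^2\ge1$.

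Optional stopping, applied to $S_T$ and $S_TS_T^\top-V_TI$, gives the first two conditions in (3), conditionally on $\mathcal G_{j-1}$. If $X^*$ is the last increment of the block, then $|\xi_j|\le1+|X^*|$ and

$$
e^{|X^*|}\le e+\sum_{t\text{ in the block}}|X_t|^2e^{|X_t|}.
$$

So the third condition holds conditionally with $\kappa'=e(e+2\kappa)$.

Taking traces gives $\mathbb E(\theta_j\mid\mathcal G_{j-1})\ge1/(d+1)$. Since $e^{-\theta}\le1-\theta/3$ on $[0,2]$,

$$
\mathbb E(e^{-\theta_j}\mid\mathcal G_{j-1})\le e^{-c}.\tag{13}
$$

Run Algorithm 1 on the first $n$ blocks, which cover at least $n$ terms. Take $B_n$ and the bridges independent of each other and of the whole sequence.

*Each $B_j$ is a Brownian motion independent of $\mathcal G_j$.* This is true for $j=n$. If it is true for $j$, then Lemma 1 applies conditionally on $\mathcal G_{j-1}$. It shows that the conditional law of $B_{j-1}$ is the Wiener measure, which is the claim for $j-1$.

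Put $\bar S_j:=\xi_1+\dots+\xi_j$ and $v_j:=\theta_1+\dots+\theta_j$, and define the intermediate paths

$$
Y_j(s):=\bar S_j+B_j(s-v_j),\qquad s\ge v_j,\quad 0\le j\le n.
$$

Then $Y_0=B$ and $Y_j(v_j)=\bar S_j$. Fix $k\ge1$ and put

$$
L(s):=k+\ln(2+s).
$$

The construction does not depend on $k$.

**Three likely events.** We show that (14), (15) and (16) below hold together with probability at least $1-3e^{-k}$.

*First*, for every $s$ and every interval $Q\subseteq[0,s]$,

$$
\sum_{j:\,v_j\in Q}(1+|\xi_{j+1}|)\le C\bigl(\mathrm{length}(Q)+L(s)\bigr).\tag{14}
$$

Take integers $m\ge0$ and $\ell\ge1$. Let $\sigma$ be the first $j$ with $v_j\ge m$. Put $\nu:=\lceil2(\ell+L(m))/c\rceil$, with $c$ from (13). By (13), (3) and Markov's inequality, each of the events

$$
\sum_{j=\sigma+1}^{\sigma+\nu}\theta_j\le\ell,\qquad
\sum_{j=\sigma+1}^{\sigma+\nu}|\xi_j|>\nu\ln\kappa'+\ell+2L(m)
$$

has probability at most $e^{-\ell-2L(m)}$. Outside them, the sum in (14) for $Q=[m,m+\ell]$ is at most $C(\ell+L(m))$. Summed over $m$ and $\ell$, these probabilities give at most $e^{-k}$. Enlarging an arbitrary $Q$ to an interval with integer ends gives (14).

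*Second*, for all $j\le n$ and $u\ge0$,

$$
|B_j(u)|^2\le C(1+u)\,L(v_j+u).\tag{15}
$$

Apply the Gaussian maximal inequality to each $B_j$ on each interval $[0,m]$, $m=1,2,\dots$. A union bound shows that, except with probability $e^{-k}$,

$$
|B_j(u)|^2\le C(1+u)\bigl(k+\ln(2+j)+\ln(2+u)\bigr)\quad\text{for all }j,u.
$$

By (14), $j\le C(v_j+L(v_j))$, and so $\ln(2+j)\le CL(v_j)$. This gives (15).

*Third*, extend $B$ by 0 to negative times. For integers $m,q\ge0$ put

$$
R_q(m):=2^{-q}\max_{|u|\le2^q}|B(m+u)-B(m)|^2,\qquad w_q(m):=\min\{1,(m+2)2^{-q}\}.
$$

We claim that, for all $m$,

$$
\sum_{q\ge0}w_q(m)R_q(m)\le CL(m).\tag{16}
$$

Fix $m$. Let $O_0:=R_0^{1/2}$ and, for $q\ge1$,

$$
O_q:=2^{-q/2}\max_\pm\ \max_{2^{q-1}\le u\le2^q}|B(m\pm u)-B(m\pm2^{q-1})|.
$$

These variables use increments of $B$ over disjoint intervals, so they are independent. They satisfy $\mathbb Ee^{cO_q^2}\le e$ for a small enough $c$.

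We have $R_q^{1/2}\le\sum_{p\le q}2^{(p-q)/2}O_p$. The Cauchy–Schwarz inequality and the monotonicity of $w_q$ in $q$ then give

$$
\sum_qw_qR_q\le16\sum_qw_qO_q^2.
$$

By independence and Jensen's inequality,

$$
\mathbb E\exp\Bigl(c\sum_qw_qO_q^2\Bigr)\le\exp\sum_qw_q\le(2+m)^C.
$$

For a suitable constant in (16), Markov's inequality shows that it fails at $m$ with probability at most $e^{-2L(m)}$. The sum over $m$ is at most $e^{-k}$.

From now on we assume (14)–(16), and the argument is deterministic. Put

$$
D:=\max_{0\le J\le n}\ \sup_{s\ge v_J}\frac{|Y_J(s)-B(s)|}{L(s)}.
$$

We will show that $D$ is finite and that $D\le C\ln(2+D)$.

Fix $J$ and $s\ge v_J$, and write $L:=L(s)$. For $1\le j\le J$ put

$$
u_j:=s-v_{j-1},\qquad A_j(r):=\xi_j+B_j(r-\theta_j)=Y_j(v_{j-1}+r)-\bar S_{j-1}.
$$

Thus $A_j$ is the process to which (4) is applied at step $j$.

Suppose that $r\ge u_j\ge4L$. Then $v_{j-1}+r\le sr/u_j$, so

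$$
L(v_{j-1}+r)\le L\,(1+\ln(r/u_j)).
$$

By (14), $|\xi_j|\le CL$. Together with (15) this gives

$$
|A_j(r)|^2\le C_1rL\,(1+\ln(r/u_j))\le C_1r^2L/u_j.\tag{17}
$$

Put $\Lambda:=\max\{4,16C_1\}$. The indices $j\le J$ with $u_j\ge\Lambda L$ form an initial segment $1,\dots,i$, possibly with $i=0$. We call these blocks *distant*, and the other blocks $j\le J$ *recent*.

**Recent blocks.** If $i<J$, then $v_i,\dots,v_J$ all lie in $[s-\Lambda L,s]$. By (14), $|\bar S_J-\bar S_i|\le CL$. By (15), both $|B_i(s-v_i)|$ and $|B_J(s-v_J)|$ are at most $CL$. Hence

$$
|Y_J(s)-Y_i(s)|\le CL.\tag{18}
$$

This is trivial when $i=J$.

**Distant blocks.** For $j\le i$, (17) shows that $|A_j(r)|\le r/4$ for all $r\ge u_j$. Therefore (5) applies:

$$
\delta_j:=|Y_j(s)-Y_{j-1}(s)|\le Cu_j\int_{u_j}^\infty\frac{r+|A_j(r)|^2}{r^4}\,dr.\tag{19}
$$

With (17) this gives $\delta_j\le CL/u_j\le C$. In view of (18), $D\le C(1+n)<\infty$.

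For a better estimate we compare $A_j$ with the increment

$$
\Delta_j(r):=B(v_{j-1}+r)-B(v_{j-1})
$$

of the output. Since $\bar S_{j-1}=Y_{j-1}(v_{j-1})$, the definition of $D$ gives

$$
|A_j(r)-\Delta_j(r)|\le2DL\,(1+\ln(r/u_j)).
$$

Combining this with (17),

$$
|A_j(r)|^2\le2|\Delta_j(r)|^2+C\min\{rL,\,D^2L^2\}\,(1+\ln(r/u_j))^2.
$$

Substitution in (19) yields

$$
\delta_j\le\frac C{u_j}+C\min\Bigl\{\frac L{u_j},\frac{D^2L^2}{u_j^2}\Bigr\}+Cu_j\int_{u_j}^\infty\frac{|\Delta_j(r)|^2}{r^4}\,dr.\tag{20}
$$

Group the distant blocks by the integer $p$ for which $2^p\le u_j<2^{p+1}$. Only values with $2L<2^p\le s$ occur. By (14), group $p$ has at most $C2^p$ members. We sum the three terms of (20) in turn.

The first term contributes at most $C$ per group, and so at most $C\ln(2+s)\le CL$ in total.

The second term contributes at most

$$
C\sum_{p:\,2^p>2L}\min\{L,\,D^2L^22^{-p}\}\le CL\ln(2+D).
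$$

For the third term put $m:=\lfloor s\rfloor$. Suppose that $j$ is in group $p$, that $r\ge u_j$, and that $2^q\le r<2^{q+1}$. Then $q\ge p$, and both $v_{j-1}$ and $v_{j-1}+r$ are within $2^{q+1}$ of $m$. So $|\Delta_j(r)|^2\le2^{q+3}R_{q+1}(m)$. The total contribution is at most

$$
C\sum_{p:\,2L<2^p\le s}\ \sum_{q\ge p}4^{p-q}R_{q+1}(m)\le C\sum_{q\ge0}w_q(m)R_q(m)\le CL,
$$

by (16).

Adding (18), we obtain

$$
|Y_J(s)-B(s)|\le CL(s)\ln(2+D).
$$

Since $J$ and $s$ were arbitrary, $D\le C\ln(2+D)$. As $D$ is finite, it is bounded by a constant that does not depend on $n$ or $k$.

**Conclusion.** Taking $s=v_J$ gives $|\bar S_J-B(v_J)|\le CL(v_J)$ for all $J\le n$.

For $T\le n$, let $J$ be the number of blocks completed by trial $T$. Then $|S_T-\bar S_J|<1$ and $0\le V_T-v_J<1$. The term $q=1$ in (16), with $m=\lfloor v_J\rfloor$, gives $|B(V_T)-B(v_J)|^2\le CL(v_J)$.

Thus, with probability at least $1-3e^{-k}$, we have $|S_T-B(V_T)|\le CL(V_T)$ for all $T\le n$. Replacing $k$ by $k+2$ and increasing $C$ proves (2) for $T\le n$ and all $k\ge0$.

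Finally, let $n\to\infty$. The joint laws of the original sequence and the $n$th output have fixed marginals. They are therefore tight, and a subsequence converges weakly to a law with the same marginals. For fixed $k$ and $T_0$, the event that the inequality in (2) holds for some $T\le T_0$ is open. Its probability under the limit law is thus at most $e^{-k}$. Letting $T_0\to\infty$ completes the proof.

### 6.3 PROOF OF LEMMA 2

Let $C$ be an integer for which Theorem 1 holds with $d=1$ and $\kappa=e$.

We use two standard facts of computable analysis, both of which hold uniformly in parameters. First, in a complete computable metric space, an effectively closed set with computable finite $\epsilon$-nets is *effectively compact*: its finite covers by basic open sets can be enumerated. Second, if $H$ is effectively compact and $O$ is effectively open in a product space, then $\{x:H\times\{x\}\subseteq O\}$ is effectively open.

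Let $H_k$ be the set of paths that satisfy

$$
|f(u)-f(v)|\le C_0(k+m)|u-v|^{1/4},\qquad u,v\in[m-1,m],\quad m=1,2,\dots.
$$

This Hölder seminorm of Brownian motion has Gaussian tails. So we can choose the integer $C_0$ such that $\mathbb W(H_k)\ge1-e^{-k}$ for all $k\ge1$. The sets $H_k$ are uniformly effectively compact.

Let $E_k$ be the set of finite sequences $x$ such that every $f\in H_k$ either belongs to $U_k$ or violates (8) at some prefix of $x$. By the second fact, the sets $E_k\cap[-1,1]^T$ are uniformly effectively open. Every extension of a sequence in $E_k$ is in $E_k$.

By a *tree* we mean a martingale difference sequence $\zeta$ of fixed finite length, possibly 0, that takes finitely many rational values in $[-1,1]$ with rational probabilities. Trees can be enumerated. Put

$$
M_k(x):=\sup_\zeta\mathbb P\{x\zeta\in E_k\}.
$$

These functions are uniformly lower semicomputable, take values in $[0,1]$, and equal 1 on $E_k$.

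Couple a tree $\zeta$, continued by zeros, with a Brownian motion $B$ by Theorem 1, using $\tau_t=\zeta_t^2$. If $\zeta\in E_k$, then $B\notin H_k$, or $B\in U_k$, or the event in (2) occurs. Hence

$$
M_k(\square)\le3e^{-k}.
$$

Fix $x$ and put $\psi(y):=M_k(xy)-M_k(x)$. For rational $y,y'\in(0,1]$, form a tree whose first step is $y$ or $-y'$, with mean zero, and which continues with arbitrary trees padded by zeros to equal length. Taking suprema over the continuations gives

$$
y'\psi(y)+y\psi(-y')\le0.
$$

So there is a number $\gamma_k$ with

$$
\sup_y\frac{\psi(y)}{y}\le\gamma_k\le\inf_{y'}\frac{-\psi(-y')}{y'}.
$$

Then $M_k(xy)\le M_k(x)+\gamma_ky$ for all nonzero rational $y\in[-1,1]$. By lower semicontinuity this holds for all $y\in[-1,1]$. Taking $y=\pm1$ shows that $|\gamma_k|\le M_k(x)$. Thus $M_k$ satisfies (7).

Now put

$$
M:=\frac15\sum_{k\ge1}e^{k/2}M_k.
$$

Then $M(\square)\le\frac35\sum_{k\ge1}e^{-k/2}<1$. Summing the inequalities for the $M_k$ shows, by induction on the length of $x$, that $M$ is finite and satisfies (7). It is also lower semicomputable.

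Suppose that $M<e^{k/2}/5$ on all prefixes of a sequence. Then no prefix is in $E_k$. For each $T_0$, the paths in $H_k\setminus U_k$ that satisfy (8) for all $T\le T_0$ therefore form a nonempty compact set. These sets decrease with $T_0$, so they have a common element, which is the required path.

### 6.4 PROOF OF THEOREM 2

The positive numbers $\rho(\omega_t,\pi_t^\pm)$ have average $\rho(\omega_t,\pi_t)$, so $|X_t|\le1$. For $\gamma\in[-1,1]$, the portfolio

$$
\frac{1+\gamma}2\,\pi_t^++\frac{1-\gamma}2\,\pi_t^-
$$

is permitted, and it multiplies capital by $\rho(\omega_t,\pi_t)(1+\gamma X_t)$. Hence, with $M$ from Lemma 2,

$$
e^{-\mathrm{Loss}_\pi(\omega_1\dots\omega_T)}M(X_1\dots X_T)
$$

is a lower semicomputable capital process. It is therefore at most $e^{c_0-\mathcal K(\omega_1\dots\omega_T)}$ for some constant $c_0\ge0$.

Under (6) we obtain $M(X_1\dots X_T)\le e^{k+c_0}$ for all $T$. It remains to apply Lemma 2 with $2k+c$ in place of $k$, where $c$ is an integer exceeding $2(c_0+\ln5)$.

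### 6.5 PROOF OF THEOREM 3

We use the effective Borel–Cantelli lemma: if the sets $G_m$ are uniformly effectively open and $\sum_m\mathbb W(G_m)<\infty$, then a random path belongs to finitely many of them. Indeed, for an integer $c$ exceeding the sum, the sets of paths that lie in at least $c\,3^k$ of the $G_m$ form a test.

*Part 1.* If $M$ is the function of Lemma 2, then $M^a$ is a lower semicomputable capital process for the prudence coefficient $a$. So $M$ is bounded on the prefixes of an efficient $x$. Lemma 2 gives a random path $f$ with

$$
S_T-f(V_T)=O(\ln(2+V_T)).
$$

By the effective Borel–Cantelli lemma, the oscillation of $f$ on $[m,m+1]$ is $O(\ln m)$. Since $V_{T+1}-V_T\le1$, the functions $F_x$ and $f$ are close.

*Part 2.* Let $P_k\subseteq\{-1,1\}^\infty$ be the complement of the $k$th set of a universal test for the fair coin. These sets are uniformly effectively compact and have probability at least $1-e^{-k}$.

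Every $x\in P_k$ is efficient. Indeed, a lower semicomputable capital process $M$ is a supermartingale for the fair coin, so by Ville's inequality the sets $\{\sup_TM>e^m\}$ form a test.

Let $G_k$ be the set of paths $f$ such that

$$
\forall x\in P_k\ \exists T:\quad|S_T-f(T)|>C\bigl(k+\ln(2+T)\bigr),
$$

with $C$ as in Subsection 6.3. These sets are uniformly effectively open. Theorem 1, applied to coin tossing, gives $\mathbb W(G_k)\le2e^{-k}$. Hence $(G_{k+1})$ is a test, and every random path lies outside some $G_k$. This provides an efficient $x$ with $S_T-f(T)=O(\ln T)$. The oscillation bound from Part 1 completes the argument.

*Part 3.* For $m\ge4$ put $\ell:=\lfloor m/4\rfloor$. Choose $\lfloor2^m/\ell\rfloor$ non-overlapping intervals of length $\ell$, with integer ends, in $[2^m,2^{m+1}]$. The Brownian increments over them are independent, and each is at least $2\ell$ with probability at least $cm^{-1/2}e^{-m/2}$, for an absolute constant $c>0$.

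Since $2>e^{1/2}$, the probabilities that all these increments are less than $2\ell$ are summable in $m$. So, for all large $m$, a random path $f$ increases by at least $2\ell$ over one of the intervals.

Over the same interval $F_x$ increases by at most $\ell$. Hence $|F_x-f|\ge\ell/2$ at one of its ends. The upper limit is therefore at least $1/(8\ln2)>1/6$.

### 6.6 PROOF OF COROLLARY 2

By Theorem 3 and its proof, it suffices to establish the corresponding laws for a random path $f$. We check that the classical arguments are effective.

*The law (10).* For rational $q>1$, the effectively open sets

$$
\Bigl\{\max_{v\le q^m}|f(v)|>q\sqrt{2q^m\ln\ln q^m}\Bigr\},
$$

defined for large $m$, have summable measures. Letting $q\downarrow1$ gives the upper bound for $|f|$.

For an integer $q\ge3$, the effectively open sets

$$
G_m:=\Bigl\{f(q^m)-f(q^{m-1})<\sqrt{2(q^m-q^{m-1})\ln\ln q^m}\Bigr\}
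$$

are independent and have computable measures, and $\sum_m(1-\mathbb W(G_m))=\infty$. For each $m_0$, suitable finite intersections $G_{m_0}\cap\dots\cap G_m$ therefore form a test. So $f\notin G_m$ for infinitely many $m$. Combining this with the upper bound and letting $q\to\infty$ gives the lower bound.

*The law (11).* Put $\ell:=(\ln H)^p$, and let $\Delta(H)$ be the supremum in (11) with $f$ in place of $F_x$. Fix a rational $\epsilon\in(0,1)$.

Every subinterval of $[0,H]$ of length at most $\ell$ lies in an interval of length $(1+\epsilon)\ell$ that starts at a multiple of $\epsilon\ell$. Gaussian concentration for the range of Brownian motion on these intervals, with a union bound, gives

$$
\mathbb W\bigl\{\Delta(H)>(1+\epsilon)\sqrt{2\ell\ln H}\bigr\}\le H^{-c}
$$

for large $H$ and some $c=c(\epsilon)>0$. The independent increments over $\lfloor H/\ell\rfloor$ non-overlapping intervals give

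$$
\mathbb W\bigl\{\Delta(H)<(1-\epsilon)\sqrt{2\ell\ln H}\bigr\}\le\exp(-H^{c}).
$$

Along $H=2^m$ these events are uniformly effectively open and have summable measures. So (11) holds for $f$ along this sequence. It holds for all $H$ because $\Delta$ is nondecreasing and the ratio of the denominators at $2^{m+1}$ and $2^m$ tends to 1.
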